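# A short proof of the Mehlitz–Wachsmuth theorem on limiting normals to pointwise defined sets

Claude

*Autonomous unpublished manuscript*

Consider the $L^p$-selections, $1<p<\infty$, of a measurable map with closed images in $\mathbb R^q$, where the measure is complete, σ-finite and non-atomic, and $L^p$ is separable. For derivable images, Mehlitz and Wachsmuth gave a pointwise lower estimate for the limiting normal cone to this set and proved that the cone is dense in the Clarke normal cone. We give a short proof of their theorem, based on one countable family of nearest points. The argument needs no derivability and shows that the lower estimate is an equality.

**Keywords:** decomposable set, Lebesgue spaces, limiting normal cone, proximal normal, support function

**MSC:** 49J53, 28B20

## 1 Introduction

Pointwise restrictions on a control lead to feasible sets of the form

$$\mathbb K:=\{u\in L^p(\mathfrak m;\mathbb R^q)\mid u(\omega)\in K(\omega)\text{ a.e.}\},$$

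and optimality conditions call for the normal cones to $\mathbb K$. Here $p\in(1,\infty)$, the measure $\mathfrak m$ is complete, σ-finite and non-atomic, $L^p(\mathfrak m)$ is separable, and $K$ is measurable with closed, possibly non-convex images. For derivable images, [Mehlitz and Wachsmuth, 2016, Theorem 3.11] makes two assertions. First, the limiting normal cone contains all pointwise convex combinations of limiting normals whose lengths have a majorant in the dual Lebesgue space. Second, it is dense in the Clarke normal cone, which can be computed pointwise.

The original proof passes through the tangent, weak tangent, Fréchet normal and strong limiting normal cones to $\mathbb K$. It also requires the graph measurability of the Fréchet normal cone map and several structure theorems for decomposable sets. We replace these steps by one object, the support function of the pointwise limiting normals of length at most one. This function can be computed from countably many nearest points, which settles all questions of measurability. Separation then yields a lower estimate of the limiting normal cone, and Hölder's inequality yields the matching upper estimate.

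Section 2 fixes the notation and states the standard facts we use. Section 3 contains the proof and relates it to earlier work. Section 4 applies the result to complementarity constraints.

## 2 Notation and preliminary results

### 2.1 Notation

**Basic notation.** For $x,y\in\mathbb R^q$, the Euclidean norm and inner product are $|x|$ and $x\cdot y$. We put $\operatorname{sgn}x:=x/|x|$ for $x\ne0$, $\operatorname{sgn}0:=0$, and $t^+:=\max\{t,0\}$. The closed ball of radius $s$ around the origin is $\mathbb B_s$. For a non-empty closed set $C\subset\mathbb R^q$, let $\Pi_C(y)$ be the set of points of $C$ nearest to $y$, and let

$$r_C(\xi):=\inf\{s\ge0\mid \xi\in\operatorname{conv}(C\cap\mathbb B_s)\},\qquad\inf\varnothing:=+\infty.$$

This is the radius function of [Mehlitz and Wachsmuth, 2016, Section 2.2]. The norm closure, weak closure and polar cone of a set $A$ are written $\operatorname{cl}A$, $\operatorname{cl}_wA$ and $A^\circ$.

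**Variational analysis.** Let $A$ be a closed subset of a reflexive Banach space $X$, and let $\bar x\in A$. The Fréchet normal cone is

$$\widehat{\mathcal N}_A(\bar x):=\Big\{\eta\in X^\star\ \Big|\ \limsup_{A\ni x\to\bar x}\frac{\langle\eta,x-\bar x\rangle}{\|x-\bar x\|}\le0\Big\}.$$

The limiting normal cone $\mathcal N_A(\bar x)$ consists of the weak limits of sequences $\eta_n\in\widehat{\mathcal N}_A(x_n)$ with $A\ni x_n\to\bar x$. Admitting only norm limits gives the strong limiting normal cone $\mathcal N^S_A(\bar x)\subset\mathcal N_A(\bar x)$. In $\mathbb R^q$, the graph of $\mathcal N_A$ is closed, being the closure of the graph of $\widehat{\mathcal N}_A$.

A vector $d$ lies in the Clarke tangent cone $\mathcal T^C_A(\bar x)$ if, whenever $A\ni x_n\to\bar x$ and $t_n\searrow0$, there are $d_n\to d$ with $x_n+t_nd_n\in A$. The Clarke normal cone is $\mathcal N^C_A(\bar x):=\mathcal T^C_A(\bar x)^\circ$.

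**Lebesgue spaces.** Throughout, $(\Omega,\Sigma,\mathfrak m)$ is a complete, σ-finite measure space with $\mathfrak m(\Omega)>0$, and $p,p'\in(1,\infty)$ are conjugate exponents. We abbreviate $L^p:=L^p(\mathfrak m;\mathbb R^q)$ and write $L^p(\mathfrak m)$ for the scalar space. Using σ-finiteness, we fix a measurable weight

$$w\colon\Omega\to(0,\infty),\qquad\|w\|_p=1.$$

A map $K\colon\Omega\rightrightarrows\mathbb R^q$ is measurable if $\{\omega\mid K(\omega)\cap O\neq\varnothing\}\in\Sigma$ for all open sets $O$. A set $A$ of functions is decomposable if $\chi_Ea+\chi_{\Omega\setminus E}b\in A$ for all $a,b\in A$ and $E\in\Sigma$.

### 2.2 Preliminary results

Besides basic functional analysis and integration theory, we use four textbook facts.

**(F1)** Let $C\subset\mathbb R^q$ be closed. If $x\in\Pi_C(a)$, then $a-x\in\widehat{\mathcal N}_C(x)$ and $\Pi_C(\frac{a+x}2)=\{x\}$. Every element of $\mathcal N_C(\bar x)$ is a limit of vectors $t_k(a_k-x_k)$ with $t_k\ge0$, $a_k\to\bar x$ and $x_k\in\Pi_C(a_k)$. See [Rockafellar and Wets, 1998, Example 6.16] and [Mordukhovich, 2006, Theorem 1.6].

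**(F2)** If $K\colon\Omega\rightrightarrows\mathbb R^q$ is measurable with non-empty closed images and $a\colon\Omega\to\mathbb R^q$ is measurable, then $\omega\mapsto\Pi_{K(\omega)}(a(\omega))$ has a measurable selection. We call it a *measurable projection* of $a$. See [Aubin and Frankowska, 2009, Corollary 8.2.13].

**(F3)** For a closed subset $A$ of a reflexive Banach space and $\bar x\in A$, one has $\mathcal N^C_A(\bar x)=\overline{\operatorname{conv}}\,\mathcal N_A(\bar x)$. See [Mordukhovich, 2006, Theorem 3.57]. The original proof uses this fact as well. Remark 3.7 shows that its finite-dimensional case suffices for ours.

**(F4)** In a non-atomic probability space, every measurable set splits into two sets of equal measure. See [Bogachev, 2007, Corollary 1.12.10].

Non-atomicity enters only through the next lemma. Both the statement and its proof by oscillation are classical, cf. [Papageorgiou and Kyritsi-Yiallourou, 2009, Section 6.4] for the statement.

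**Lemma 2.1.** *If $\mathfrak m$ is non-atomic and $A\subset L^{p'}$ is decomposable, then $\operatorname{cl}_wA$ is convex.*

*Proof.* The probability measure $\mu:=w^p\mathfrak m$ is non-atomic. Repeated halving by (F4) produces Rademacher functions $s_k\colon\Omega\to\{-1,1\}$, which are orthonormal in $L^2(\mu)$. Thus $\int s_kf\,\mathrm d\mu\to0$ for $f\in L^2(\mu)$ and, by density, for $f\in L^1(\mu)$. Let $a,b\in A$. Taking $f=w^{-p}(a-b)\cdot v$ with $v\in L^p$, we obtain

$$A\ni\frac{a+b}2+s_k\,\frac{a-b}2\rightharpoonup\frac{a+b}2.$$

By weak continuity of addition, $\operatorname{cl}_wA$ is therefore midpoint convex. Being closed, it is convex. □

## 3 Normal cones to decomposable sets in Lebesgue spaces

The following hypotheses are in force for the whole section.

**Assumption 3.1.** *The complete, σ-finite measure $\mathfrak m$ is non-atomic, $p\in(1,\infty)$, and $L^p(\mathfrak m)$ is separable. The map $K\colon\Omega\rightrightarrows\mathbb R^q$ is measurable, almost all of its images are closed, and $\bar u\in\mathbb K$ is fixed.*

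After deleting a null set, $K(\omega)$ is closed and contains $\bar u(\omega)$ for every $\omega$. We begin by comparing Fréchet normals to $\mathbb K$ with pointwise normals. Part (b) asks only for a pointwise *limiting* normal, which is why derivability is not needed.

**Lemma 3.2.** *Let $u\in\mathbb K$ and $\eta\in L^{p'}$.*

*(a) If $\eta(\omega)\in\widehat{\mathcal N}_{K(\omega)}(u(\omega))$ a.e., then $\eta\in\widehat{\mathcal N}_{\mathbb K}(u)$.*

*(b) If $\eta\in\widehat{\mathcal N}_{\mathbb K}(u)$, then $\eta(\omega)\in\mathcal N_{K(\omega)}(u(\omega))$ a.e.*

*Proof.* (a) Every sequence $u_n\to u$ in $\mathbb K\setminus\{u\}$ has a subsequence converging a.e. Along it, the functions $\rho_n:=(\eta\cdot\operatorname{sgn}(u_n-u))^+\le|\eta|$ tend to zero a.e. Hölder's inequality and dominated convergence give

$$\frac{\langle\eta,u_n-u\rangle}{\|u_n-u\|_p}\le\|\rho_n\|_{p'}\to0.$$

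(b) Put $v:=w\operatorname{sgn}\eta$, let $u_n$ be a measurable projection of $u+v/n$, and set $d_n:=n(u_n-u)$. Since $u(\omega)\in K(\omega)$, we have $|v-d_n|\le|v|$. Hence $|d_n|\le2w$ and $|d_n|^2\le2\,v\cdot d_n$. The first estimate gives $u_n\in\mathbb K$ and $\|u_n-u\|_p\le2/n$. The second gives

$$0\le\int_\Omega\frac{|\eta|}{w}\,|d_n|^2\,\mathrm d\mathfrak m\le2n\,\langle\eta,u_n-u\rangle.$$

As $\eta$ is a Fréchet normal, the upper limit of the right-hand side is at most zero. So, along a subsequence, $d_n\to0$ a.e. on $\{\eta\ne0\}$. By (F1), $v(\omega)-d_n(\omega)\in\widehat{\mathcal N}_{K(\omega)}(u_n(\omega))$. In the limit, $v(\omega)$, and with it $\eta(\omega)$, lies in $\mathcal N_{K(\omega)}(u(\omega))$ a.e. on $\{\eta\ne0\}$. On $\{\eta=0\}$ the claim is trivial. □

We now introduce the central object. Set

$$N(\omega):=\mathcal N_{K(\omega)}(\bar u(\omega)),\qquad h(\omega,y):=\max\{\xi\cdot y\mid\xi\in N(\omega)\cap\mathbb B_1\}\in[0,|y|].$$

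Since $N(\omega)$ is a closed cone, $s\,h(\omega,\cdot)$ is the support function of the compact convex set $\operatorname{conv}(N(\omega)\cap\mathbb B_s)$. Thus, for $s\in[0,\infty)$,

$$r_{N(\omega)}(\xi)\le s\quad\Longleftrightarrow\quad\xi\cdot y\le s\,h(\omega,y)\ \text{ for all }y\in\mathbb R^q.\tag{1}$$

By continuity, it is enough to test $y\in\mathbb Q^q$. For functions $v,\eta\colon\Omega\to\mathbb R^q$, including constant ones, we write

$$h_v(\omega):=h(\omega,v(\omega)),\qquad r_\eta(\omega):=r_{N(\omega)}(\eta(\omega)).$$

For $0\le g\in L^{p'}(\mathfrak m)$ and $n\in\mathbb N$, define

$$A_n(g):=\Big\{\xi\in L^{p'}\ \Big|\ \exists u\in\mathbb K:\ |u-\bar u|\le\tfrac{2w}n,\ |\xi|\le g,\ \xi(\omega)\in\widehat{\mathcal N}_{K(\omega)}(u(\omega))\text{ a.e.}\Big\}.$$

These sets are decomposable, since the base points $u$ can be glued along with the normals $\xi$. By Lemma 3.2(a),

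$$\text{if }\xi_n\in A_n(g)\text{ for all }n,\text{ then every weak subsequential limit of }\{\xi_n\}\text{ lies in }\mathcal N_{\mathbb K}(\bar u).\tag{2}$$

The next lemma shows that the sets $A_n(g)$ are large enough.

**Lemma 3.3.** *The functions $h_v$ and $r_\eta$ are measurable whenever $v$ and $\eta$ are. For $v\in L^p$, $0\le g\in L^{p'}(\mathfrak m)$ and $n\in\mathbb N$,*

$$\sup_{\xi\in A_n(g)}\langle\xi,v\rangle\ge\int_\Omega g\,h_v\,\mathrm d\mathfrak m.\tag{3}$$

*Proof.* For $z\in\mathbb Q^q$, let $u_z$ be a measurable projection of $\bar u+wz$, and put $\nu_z:=\operatorname{sgn}(\bar u+wz-u_z)$. Then $|u_z-\bar u|\le2w|z|$, and $\nu_z(\omega)\in\widehat{\mathcal N}_{K(\omega)}(u_z(\omega))$ by (F1). With $Z_n:=\{z\in\mathbb Q^q\mid|z|<1/n\}$, we claim that

$$h(\omega,y)=\inf_{n\in\mathbb N}\ \sup_{z\in Z_n}\nu_z(\omega)\cdot y\qquad\text{for all }\omega\in\Omega,\ y\in\mathbb R^q.\tag{4}$$

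To prove this, fix $\omega$ and drop it from the notation. If $z_n\in Z_n$, then $u_{z_n}\to\bar u$, so all cluster points of the bounded sequence $\{\nu_{z_n}\}$ lie in $N\cap\mathbb B_1$. This gives "$\ge$".

If $h(y)=0$, then "$\le$" follows from $\nu_0=0$. Otherwise, $h(y)=\xi\cdot y$ for a unit vector $\xi\in N$. By (F1), there are $a_k\to\bar u$ and $x_k\in\Pi_K(a_k)$ with $a_k\neq x_k$ and $\operatorname{sgn}(a_k-x_k)\to\xi$. Replacing $a_k$ by $(a_k+x_k)/2$, we may assume $\Pi_K(a_k)=\{x_k\}$. Fix $n$, take $k$ so large that $|a_k-\bar u|<w/n$, and let $z\to(a_k-\bar u)/w$ within $Z_n$. The points $u_z$ are bounded and can cluster only in $\Pi_K(a_k)$. Hence $u_z\to x_k$ and $\nu_z\to\operatorname{sgn}(a_k-x_k)$. Letting $k\to\infty$ yields $\sup_{z\in Z_n}\nu_z\cdot y\ge\xi\cdot y$, and (4) is proved.

By (4), $h_v$ is measurable. So is $r_\eta$, because (1) gives $\{r_\eta\le s\}=\bigcap_{y\in\mathbb Q^q}\{\eta\cdot y\le s\,h_y\}$.

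Finally, enumerate $Z_n$ and fix $\varepsilon>0$. Let $\zeta(\omega)$ be the first $z\in Z_n$ with

$$\nu_z(\omega)\cdot v(\omega)\ge h_v(\omega)-\varepsilon|v(\omega)|.$$

Such a $z$ exists by (4), and $\zeta$ is measurable with countably many values. The function $\xi(\omega):=g(\omega)\nu_{\zeta(\omega)}(\omega)$ belongs to $A_n(g)$, with base point $u(\omega):=u_{\zeta(\omega)}(\omega)$. It satisfies $\langle\xi,v\rangle\ge\int g\,h_v\,\mathrm d\mathfrak m-\varepsilon\|g\|_{p'}\|v\|_p$, which proves (3). □

From (3) we obtain the lower estimate of the limiting normal cone and information on its polar.

**Lemma 3.4.** *(a) If $\eta\in L^{p'}$ and $r_\eta\in L^{p'}(\mathfrak m)$, then $\eta\in\mathcal N_{\mathbb K}(\bar u)$.*

*(b) If $v\in\mathcal N_{\mathbb K}(\bar u)^\circ$, then $v(\omega)\in N(\omega)^\circ$ a.e.*

*Proof.* (a) Put $g:=r_\eta$. By (1) and (3),

$$\langle\eta,v\rangle\le\int_\Omega g\,h_v\,\mathrm d\mathfrak m\le\sup_{\xi\in A_n(g)}\langle\xi,v\rangle\qquad\text{for all }v\in L^p,\ n\in\mathbb N.$$

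The set $\operatorname{cl}_wA_n(g)$ is convex by Lemma 2.1, so it contains $\eta$ by the separation theorem. Let $\{v_j\}$ be dense in $L^p$, and pick $\xi_n\in A_n(g)$ with $|\langle\xi_n-\eta,v_j\rangle|\le1/n$ for $j\le n$. As $|\xi_n|\le g$, we get $\xi_n\rightharpoonup\eta$, and (2) applies.

(b) Put $g:=w^{p-1}\in L^{p'}(\mathfrak m)$. By (3), there are $\xi_n\in A_n(g)$ with $\langle\xi_n,v\rangle\ge\int g\,h_v\,\mathrm d\mathfrak m-1/n$. This bounded sequence has a weak subsequential limit $\xi$, which lies in $\mathcal N_{\mathbb K}(\bar u)$ by (2). Thus $\int g\,h_v\,\mathrm d\mathfrak m\le\langle\xi,v\rangle\le0$. Since $g>0$, we obtain $h_v=0$ a.e., which is the claim. □

The converse of part (a) holds as well.

**Lemma 3.5.** *If $\eta\in\mathcal N_{\mathbb K}(\bar u)$, then $r_\eta\in L^{p'}(\mathfrak m)$.*

*Proof.* Take $\mathbb K\ni u_n\to\bar u$ and $\widehat{\mathcal N}_{\mathbb K}(u_n)\ni\eta_n\rightharpoonup\eta$. Along a subsequence, $u_n\to\bar u$ a.e. and $|\eta_n|\rightharpoonup g$ for some $0\le g\in L^{p'}(\mathfrak m)$. By Lemma 3.2(b) and the closedness of the graph of $\mathcal N_{K(\omega)}$, all cluster points of $\{\operatorname{sgn}\eta_n(\omega)\}$ lie in $N(\omega)\cap\mathbb B_1$ for almost every $\omega$. Hence, for fixed $y\in\mathbb Q^q$, the functions $\rho_n:=(y\cdot\operatorname{sgn}\eta_n-h_y)^+\le|y|$ tend to zero a.e. For every $E\in\Sigma$ of finite measure, Hölder's inequality and dominated convergence give

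$$\int_E(\eta\cdot y-g\,h_y)\,\mathrm d\mathfrak m=\lim_{n\to\infty}\int_E(\eta_n\cdot y-|\eta_n|\,h_y)\,\mathrm d\mathfrak m\le\lim_{n\to\infty}\|\eta_n\|_{p'}\|\chi_E\rho_n\|_p=0.$$

So, outside one null set, $\eta\cdot y\le g\,h_y$ for all $y\in\mathbb Q^q$. By (1), $r_\eta\le g$ a.e. □

We can now deduce all assertions of [Mehlitz and Wachsmuth, 2016, Theorem 3.11], with one of its inclusions sharpened to an equality.

**Theorem 3.6.** *Under Assumption 3.1,*

$$\operatorname{conv}\mathcal N^S_{\mathbb K}(\bar u)\subset\Big\{\eta\in L^{p'}\ \Big|\ r_{\mathcal N_{K(\cdot)}(\bar u(\cdot))}(\eta(\cdot))\in L^{p'}(\mathfrak m)\Big\}=\mathcal N_{\mathbb K}(\bar u)\subset\mathcal N^C_{\mathbb K}(\bar u)$$

*and*

$$\operatorname{cl}\mathcal N_{\mathbb K}(\bar u)=\mathcal N^C_{\mathbb K}(\bar u)=\big\{\eta\in L^{p'}\ \big|\ \eta(\omega)\in\mathcal N^C_{K(\omega)}(\bar u(\omega))\text{ a.e.}\big\}.$$

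*Proof.* The equality in the first line is given by Lemmas 3.4(a) and 3.5. By (1), each function $r_{N(\omega)}$ is convex, so $\mathcal N_{\mathbb K}(\bar u)$ is a convex cone. It therefore contains $\operatorname{conv}\mathcal N^S_{\mathbb K}(\bar u)$, and its closure is $\mathcal N^C_{\mathbb K}(\bar u)$ by (F3).

Let $P$ be the last set in the statement. By (F3), it consists of the $L^{p'}$-selections of $\overline{\operatorname{conv}}\,N(\cdot)$, and it is closed because convergent sequences have subsequences converging a.e. It contains $\mathcal N_{\mathbb K}(\bar u)$, since $r_\eta(\omega)<\infty$ means $\eta(\omega)\in\operatorname{conv}N(\omega)$. For $\eta\in P$ and $v\in\mathcal N_{\mathbb K}(\bar u)^\circ$, Lemma 3.4(b) gives $\eta\cdot v\le0$ a.e. The bipolar theorem now yields

$$P\subset\mathcal N_{\mathbb K}(\bar u)^{\circ\circ}=\operatorname{cl}\mathcal N_{\mathbb K}(\bar u)\subset P.\qquad\square$$

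**Remark 3.7.** The single use of (F3) in infinite dimensions can be avoided. It suffices to show $\mathcal T^C_{\mathbb K}(\bar u)=\mathcal N_{\mathbb K}(\bar u)^\circ$ and to take polars.

Let $v\in\mathcal N_{\mathbb K}(\bar u)^\circ$. By Lemma 3.4(b) and [Rockafellar and Wets, 1998, Theorem 6.28], we have $v(\omega)\in N(\omega)^\circ=\mathcal T^C_{K(\omega)}(\bar u(\omega))$ a.e. Given $\mathbb K\ni u_n\to\bar u$ and $t_n\searrow0$, write a measurable projection of $u_n+t_nv$ as $u_n+t_nd_n$. Then $|d_n-v|\le|v|$, and $d_n\to v$ a.e. along any subsequence on which $u_n\to\bar u$ a.e. Dominated convergence gives $d_n\to v$ in $L^p$, so $v\in\mathcal T^C_{\mathbb K}(\bar u)$.

Conversely, let $v\in\mathcal T^C_{\mathbb K}(\bar u)$, $\mathbb K\ni u_n\to\bar u$ and $\widehat{\mathcal N}_{\mathbb K}(u_n)\ni\eta_n\rightharpoonup\eta$. Choose $t_n\searrow0$ such that $\langle\eta_n,u-u_n\rangle\le\|u-u_n\|_p/n$ for all $u\in\mathbb K$ with $\|u-u_n\|_p\le t_n(\|v\|_p+1)$. There are $d_n\to v$ with $u_n+t_nd_n\in\mathbb K$. For large $n$ we get $\langle\eta_n,d_n\rangle\le\|d_n\|_p/n$, and hence $\langle\eta,v\rangle\le0$.

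**Comparison with earlier work.** The savings over Mehlitz and Wachsmuth [2016] are as follows.

- Lemma 3.2 replaces the Aubin–Frankowska tangent cone formula and the analysis of the weak tangent cone (their Lemmas 2.3, 3.3, 3.6 and Corollary 3.7).
- Formula (4) replaces the graph measurability theorem and the closure theorem for selections of maps with non-closed images (their Theorem 3.8 and Lemma 3.9).
- Separation replaces the measurable Carathéodory decomposition, the reduction to finite measures, and the pointwise formulas for convex hulls and polars (their Lemma 3.4).
- Lemma 3.5 keeps the idea of normalizing $\eta_n(\omega)$ from their Lemma 3.10, but needs neither Egorov's theorem nor their Lemma 2.4.

Our contribution is this proof, and we claim no priority for the sharpened statement. Mehlitz and Wachsmuth [2019] computed the limiting normal cone by first characterizing weak sequential closures of decomposable sets, and showed that it need not be closed. Giner [2017] proved density results for limiting subdifferentials of integral functionals over non-atomic measures. We cite these two papers for their results and have not compared their proofs with ours step by step. Evgeniev and Minkov [2026] used Treiman's lemma and uniform tangent sets to prove the pointwise formulas for the Clarke cones without derivability or non-atomicity, also for functions with values in separable reflexive spaces. Their main theorems do not concern the limiting normal cone.

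Several of our devices are classical. Projecting a small step in the direction of a Fréchet normal, as in Lemma 3.2(b), is the usual proof of the last part of (F1). Exchanging supremum and integral along a countable family, as in (3), is a standard technique for integral functionals, cf. Hiai and Umegaki [1977]. The dominated convergence arguments in Lemma 3.2(a) and Remark 3.7 are also standard. Evgeniev and Minkov [2026] attribute the corresponding inclusion for Clarke tangents to Giner.

## 4 Application to complementarity constraints

Theorem 3.6 quickly recovers the normal cone formula in [Mehlitz and Wachsmuth, 2016, Corollary 4.6]. Let $\mathfrak m$ be as in Assumption 3.1, take $p=2$, and let $K$ be constant with value

$$C:=\{(a,b)\in\mathbb R^q\times\mathbb R^q\mid a\ge0,\ b\le0,\ a\cdot b=0\}.$$

For $(a,b)\in C$, a componentwise computation shows that $\mathcal N_C(a,b)$ lies in the subspace

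$$W(a,b):=\{(\mu,\nu)\mid\mu_i=0\text{ if }a_i>0,\ \ \nu_i=0\text{ if }b_i<0\}$$

and contains $(2\mu,0)$ and $(0,2\nu)$ for all $(\mu,\nu)\in W(a,b)$. Taking the midpoint of these two vectors, as Mehlitz and Wachsmuth do, we find $r_{\mathcal N_C(a,b)}(\mu,\nu)\le2|(\mu,\nu)|$ on $W(a,b)$. Hence, for every $\bar u\in\mathbb K$,

$$\mathcal N_{\mathbb K}(\bar u)=\mathcal N^C_{\mathbb K}(\bar u)=\{\eta\in L^2(\mathfrak m;\mathbb R^{2q})\mid\eta(\omega)\in W(\bar u(\omega))\text{ a.e.}\}.$$

No sign condition remains where $a_i=b_i=0$. This is why Mordukhovich stationarity and weak stationarity agree for such constraints.
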